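\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Block structures and preconditioning:\\ an elementary proof of the clustering at 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_n$ consist of a fixed number of rectangular Toeplitz blocks with integrable $s\times t$ matrix-valued generating functions. Barakitis, Donatelli, Ferri, Loi, Serra-Capizzano, and Sormani precondition $A_n$ by cutting each block into finitely many square pieces and approximating each piece up to a zero-distributed error. For rational limiting size ratios and a singular value symbol of full rank almost everywhere, they show that the preconditioned singular values are weakly clustered at $1$. The same holds for the eigenvalues if $A_n$ is Hermitian and the preconditioner is Hermitian positive definite. We give a short proof that uses only the min-max principle, Parseval's identity, and approximation by trigonometric polynomials. A separate argument shows that full rank almost everywhere of certain submatrices of generating functions suffices, with no distribution hypothesis and for arbitrary positive limiting ratios.
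\end{abstract}

\noindent\textbf{Keywords.} Block structures, Toeplitz matrix, matrix-sequence, clustering, Moore--Penrose inverse, preconditioning.

\noindent\textbf{MSC codes.} 65F08, 15A18, 15B05.

\section{Introduction}

Matrices assembled from Toeplitz blocks of unequal sizes occur in discretized systems of differential equations and in signal recovery with missing data; see \cite{BDFLSS,FAS} and the references there. Such a matrix $A_n$ is in general not block Toeplitz. In \cite{BDFLSS} it is replaced by a matrix $S_n$ made of square pieces, for instance circulants, and three results are proved. The difference $S_n-A_n$ is zero-distributed (Theorem 4.1 there). Its cluster at $0$ is strong if the generating functions are continuous and the errors on the pieces are strongly clustered (Theorem 4.2). The main result (Theorem 4.3) is that the preconditioned sequence is clustered at $1$ when the symbol has full rank almost everywhere. Here all three are derived from two short estimates.

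\subsection*{Earlier work and contribution}

The proof in \cite{BDFLSS} first adjusts the block sizes by an extradimensional theorem. It then uses the two-stage approximation of \cite{FAS}, which rests on the Fasino--Tilli theorem for Hankel matrices \cite{FT}, and permutes the result into a single block Toeplitz matrix. The conclusion comes from the theory of rectangular Generalized Locally Toeplitz (GLT) sequences \cite{BGMS}, applied to pseudoinverses, products, and square roots. The distribution of $\{A_n\}_n$ is studied in \cite{FAS,AFGS} for rational size ratios and in \cite{ASS} for irrational ones. The closest later work known to us is that of Garoni and Serra-Capizzano \cite{GS26}. They show that block diagonal truncation preserves GLT symbols and give an eigenvalue theorem for positive definite preconditioners, both by means of the GLT algebra.

None of these results is used below. Lemma \ref{lem:cut} bounds the effect of all the cuts in a block at once, whatever their positions. Lemma \ref{lem:pair} bounds the number of outliers for a single pair of matrices $A,S$. It rests on the observation that $AS^\dagger$ maps $Sx$ to $Ax$ whenever $x\perp\ker S$, and one subspace then serves for both singular values and eigenvalues. Thus no size has to be adjusted, and no symbol has to be found for $S_n$, $S_n^\dagger$, or their products with $A_n$.

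The underlying ideas are classical. Splitting a generating function into a polynomial and a remainder controlled in trace norm is the technique of \cite{TZ,FT}, and Lemma \ref{lem:norm} is a known bound, see \cite{ST}. The principle that a zero-distributed error is harmless when few singular values are small goes back to Tyrtyshnikov \cite{Ty}; see also \cite{DS} and the sparsely vanishing sequences of \cite{GS17}. Lemma \ref{lem:pair} is a finite, rectangular form of it. The contribution is to show that these elementary ideas suffice for the full theorem.

Section \ref{sec:setting} fixes the setting and Section \ref{sec:cut} treats the Toeplitz blocks. Section \ref{sec:prec} completes the proof of the three results of \cite{BDFLSS}. Section \ref{sec:rank}, which that proof does not need, removes the distribution hypothesis and the rationality of the ratios. Section \ref{sec:end} contains final comments.

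\section{Problem setting and basic tools}\label{sec:setting}

For an integrable $2\pi$-periodic function $f$ with values in $\C^{s\times t}$, put
\[
\hat f_a=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)e^{-\iota a\theta}\,d\theta,\qquad
T_{k,l}(f)=[\hat f_{a-b}]_{1\le a\le k,\ 1\le b\le l},\qquad T_k(f)=T_{k,k}(f),
\]
where $\iota^2=-1$. Given such functions $f_{i,j}$ and positive integers $n_1,\dots,n_\nu$ with sum $n$, we study
\[
A_n=\big[T_{n_i,n_j}(f_{i,j})\big]_{i,j=1}^{\nu}\in\C^{sn\times tn}.
\]

\begin{assumption}\label{as1}
The integers $\nu,s,t$ and the functions $f_{i,j}\in L^1$ do not depend on $n$.
\end{assumption}

\begin{assumption}\label{as2}
For each $i$, the ratio $n_i/n$ tends to some $c_i\in(0,1)$.
\end{assumption}

Assumption \ref{as1} holds throughout. Assumption \ref{as2} is needed only to describe the setting of \cite{BDFLSS} and in Section \ref{sec:rank}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the trace norm, and
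\[
\|f\|_{L^1}=\frac1{2\pi}\int_{-\pi}^{\pi}\|f(\theta)\|_1\,d\theta,\qquad \|f\|_\infty=\sup_\theta\|f(\theta)\|.
\]
A $u\times v$ matrix has $\min\{u,v\}$ singular values, and $r=\min\{s,t\}$.

\begin{definition}
Let $X_n$ have $rn$ singular values, and let $F$ be a measurable matrix-valued function with $\rho$ singular values. We write $\{X_n\}_n\sim_\sigma F$ if
\[
\frac1{rn}\sum_{j=1}^{rn}\phi(\sigma_j(X_n))\longrightarrow\frac1{2\pi}\int_{-\pi}^{\pi}\frac1\rho\sum_{j=1}^{\rho}\phi(\sigma_j(F(\theta)))\,d\theta
\]
for every continuous, compactly supported $\phi$. The singular values are \emph{(weakly) clustered} at $z\ge0$ if, for each $\epsilon>0$, only $o(n)$ of them are farther than $\epsilon$ from $z$. The cluster is \emph{strong} if this number is $O(1)$. For square matrices, $\sim_\lambda$ and eigenvalue clusters are defined in the same way.
\end{definition}

Clustering at $z$ is equivalent to being distributed as the constant $z$. One direction holds because $\phi$ is bounded and continuous at $z$. For the other, take $0\le\phi\le1$ with $\phi(z)=1$ and support within $\epsilon$ of $z$. A sequence clustered at $0$ is called \emph{zero-distributed}.

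\subsection{Counting singular values}

Let $N_>(X,\epsilon)$ and $N_<(X,\epsilon)$ be the numbers of singular values of $X$ that are $>\epsilon$ and $<\epsilon$, respectively. Both are unchanged when $X$ is replaced by $X^*$. The min-max principle \cite[Chapter III]{Bh} says that
\begin{itemize}
\item $N_>(X,\epsilon)\le k$ if and only if $\|Xx\|\le\epsilon\|x\|$ on a subspace of codimension at most $k$;
\item $X$ has at least $k$ singular values $\ge\delta>0$ if and only if $\|Xx\|\ge\delta\|x\|$ on a subspace of dimension $k$.
\end{itemize}
Intersecting two such subspaces gives Weyl's inequalities
\begin{align}
N_>(X+Y,\epsilon+\eta)&\le N_>(X,\epsilon)+N_>(Y,\eta),\label{eq:w1}\\
N_<(X+Y,\delta)&\le N_<(X,\delta+\eta)+N_>(Y,\eta),\label{eq:w2}
\end{align}
for $\epsilon,\eta\ge0$ and $\delta>0$. Since $N_>(X,0)=\rank X$, we obtain in particular, for $\epsilon>0$,
\begin{equation}\label{eq:split}
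N_>(X+Y,\epsilon)\le\rank X+N_>(Y,\epsilon)\le\rank X+\|Y\|_1/\epsilon .
\end{equation}
Padding with zero rows and columns does not change $N_>$. So \eqref{eq:w1} shows that weak clusters at $0$, and likewise strong ones, are preserved when boundedly many matrices are added or assembled as blocks.

\section{Cutting the Toeplitz blocks}\label{sec:cut}

\begin{lemma}\label{lem:norm}
For any integrable matrix-valued $g$, we have $\|T_{k,l}(g)\|_1\le\sqrt{kl}\,\|g\|_{L^1}$ and $\|T_{k,l}(g)\|\le\|g\|_\infty$.
\end{lemma}

\begin{proof}
With $w_k(\theta)=(e^{-\iota a\theta})_{a=1}^k$,
\[
T_{k,l}(g)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(w_k(\theta)w_l(\theta)^*\big)\otimes g(\theta)\,d\theta ,
\]
and the integrand has trace norm $\sqrt{kl}\,\|g(\theta)\|_1$. For the second bound, $T_{k,l}(g)x$ lists some of the Fourier coefficients of $g(\theta)\sum_b x_be^{\iota b\theta}$, so Parseval's identity applies.
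\end{proof}

Partition $\{1,\dots,\min\{k,l\}\}$ into at most $M$ intervals. The \emph{cut matrix} $\widehat T_{k,l}(f)$ keeps the entry $\hat f_{a-b}$ of $T_{k,l}(f)$ when $a$ and $b$ belong to the same interval, and is zero elsewhere. It is the direct sum of the matrices $T_{|\Delta|}(f)$ over the intervals $\Delta$, padded with zeros.

\begin{lemma}\label{lem:cut}
Let $k,l\le n$ and $\epsilon>0$, and let $p$ be an $s\times t$ trigonometric polynomial of degree at most $d$. Then
\[
N_>\big(T_{k,l}(f)-\widehat T_{k,l}(f),\epsilon\big)\le 2dMs+\frac{2n}{\epsilon}\,\|f-p\|_{L^1}.
\]
The last term can be omitted if $2\|f-p\|_\infty\le\epsilon$.
\end{lemma}

\begin{proof}
The map $D(f)=T_{k,l}(f)-\widehat T_{k,l}(f)$ is linear. If the entry $(a,b)$ of $D(p)$ is nonzero, then $|a-b|\le d$ and $\min\{a,b\}\le h<\max\{a,b\}$ for the right end $h$ of some interval. Thus $h-d<a\le h+d$. At most $2dM$ block rows are therefore nonzero, and $\rank D(p)\le2dMs$. Lemma \ref{lem:norm}, applied to the whole matrix and to each piece, gives
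\[
\|D(f-p)\|_1\le2n\|f-p\|_{L^1},\qquad \|D(f-p)\|\le2\|f-p\|_\infty .
\]
Now apply \eqref{eq:split} to $D(f)=D(p)+D(f-p)$.
\end{proof}

\section{Approximation and preconditioning}\label{sec:prec}

Fix $M$. Let $\widehat A_n$ be obtained by cutting every block of $A_n$ along at most $M$ intervals. The partitions may depend on the block and on $n$.

\begin{definition}
The sequence $\{S_n\}_n$ is \emph{admissible} if, for some such $\widehat A_n$, the sequence $\{S_n-\widehat A_n\}_n$ is zero-distributed. It is \emph{strongly admissible} if this cluster at $0$ is strong.
\end{definition}

\begin{remark}\label{rem:source}
The preconditioners of \cite{BDFLSS} are admissible. There $c_i=m_i/m$ with positive integers $m_i,m$, and $n_i=m_in_m+o(n_m)$ for a common length $n_m$. Each block is cut along at most $m$ intervals, all of length $n_m$ except the last, which has length $n_m+o(n_m)$. Each piece is then replaced by a matrix that differs from it by a zero-distributed sequence. Hence $S_n-\widehat A_n$ is assembled from at most $m\nu^2$ zero-distributed sequences. In \cite[Theorem 4.2]{BDFLSS} these are assumed to be strongly clustered, which gives strong admissibility.

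We have read the last piece as the Toeplitz matrix of its interval. Filling its $o(n)$ extra rows and columns in any other way is a change of rank $o(n)$ and does not affect admissibility.
\end{remark}

\begin{theorem}[{cf.\ \cite[Theorems 4.1 and 4.2]{BDFLSS}}]\label{th:zero}
If $\{S_n\}_n$ is admissible, then $\{S_n-A_n\}_n\sim_\sigma0$, and also $\{S_n-A_n\}_n\sim_\lambda0$ when $S_n$ and $A_n$ are Hermitian. If $\{S_n\}_n$ is strongly admissible and the periodic functions $f_{i,j}$ are continuous, the singular value cluster at $0$ is strong.
\end{theorem}

\begin{proof}
Let $D_n$ be the block $(i,j)$ of $A_n-\widehat A_n$. Lemma \ref{lem:cut} gives
\[
\limsup_n \frac{N_>(D_n,\epsilon)}{n}\le\frac2\epsilon\,\|f_{i,j}-p\|_{L^1}
\]
for every trigonometric polynomial $p$. By density in $L^1$, the left side is $0$. If $f_{i,j}$ is continuous, choose $p$ with $2\|f_{i,j}-p\|_\infty\le\epsilon$ to get $N_>(D_n,\epsilon)=O(1)$. Assembling the blocks and adding $\widehat A_n-S_n$ proves the claims on singular values. For a Hermitian matrix, these are the moduli of the eigenvalues.
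\end{proof}

The step from a small difference to a cluster at $1$ involves no structure and no limit.

\begin{lemma}\label{lem:pair}
Let $A,S\in\C^{u\times v}$, $0<\epsilon<1$, $\delta>0$, and
\[
\kappa=N_<(S,\delta)+N_>(A-S,\epsilon\delta).
\]
Then the interval $[1-\epsilon,1+\epsilon]$ contains all but at most $2\kappa$ of
\begin{enumerate}
\item the singular values of $S^\dagger A$, if $u\ge v$;
\item the singular values of $AS^\dagger$, if $u\le v$;
\item the eigenvalues of $S^{-1}A$, if $A$ is Hermitian and $S$ is Hermitian positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is item 2 for $A^*$ and $S^*$, so let $u\le v$. Let $U$ be spanned by the right singular vectors of $S$ with singular value $\ge\delta$. Then $\dim U=u-N_<(S,\delta)$, and $S^\dagger Sx=x$ on $U$. By min-max, $U$ has a subspace $W$ with $\dim W\ge u-\kappa$ on which
\begin{equation}\label{eq:W}
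\|Ax-Sx\|\le\epsilon\delta\|x\|\le\epsilon\|Sx\| .
\end{equation}
For $y=Sx$ with $x\in W$ we have $AS^\dagger y=Ax$, and so
\[
(1-\epsilon)\|y\|\le\|AS^\dagger y\|\le(1+\epsilon)\|y\| .
\]
Since $S$ is injective on $U$, these $y$ form a subspace of $\C^u$ of codimension at most $\kappa$. By min-max, at most $\kappa$ singular values of $AS^\dagger$ lie on each side of the interval.

In item 3, $U$ is spanned by the eigenvectors of $S$ with eigenvalue $\ge\delta$. The first inequality in \eqref{eq:W} then gives, on the same subspace $W$,
\[
|x^*Ax-x^*Sx|\le\epsilon\delta\|x\|^2\le\epsilon\,x^*Sx .
\]
The eigenvalues of $S^{-1}A$ are the min-max values of $x^*Ax/x^*Sx$, so again at most $\kappa$ lie on each side.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 4.3]{BDFLSS}}]\label{th:main}
Let $\{S_n\}_n$ be admissible, and suppose that $\{A_n\}_n\sim_\sigma F$, where all the singular values of $F$ are nonzero almost everywhere.
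\begin{enumerate}
\item If $s\ge t$, then $\{S_n^\dagger A_n\}_n\sim_\sigma1$.
\item If $s\le t$, then $\{A_nS_n^\dagger\}_n\sim_\sigma1$.
\item If every $A_n$ is Hermitian and every $S_n$ is Hermitian positive definite, then $\{S_n^{-1}A_n\}_n\sim_\lambda1$.
\end{enumerate}
\end{theorem}

\begin{proof}
A test function lying between the indicators of $[0,\delta]$ and $[0,2\delta]$ shows that $\limsup_n N_<(A_n,\delta)/(rn)$ is at most the normalized measure of $\{\theta:\sigma_{\min}(F(\theta))\le2\delta\}$. Hence
\begin{equation}\label{eq:sv}
\lim_{\delta\to0}\ \limsup_n\frac{N_<(A_n,\delta)}{n}=0 .
\end{equation}
Fix $0<\epsilon<1$. In each of the three cases, Lemma \ref{lem:pair} and \eqref{eq:w2} bound the number of values outside $[1-\epsilon,1+\epsilon]$ by
\[
2N_<(A_n,2\delta)+4N_>(A_n-S_n,\epsilon\delta),
\]
for every $\delta>0$. The second term is $o(n)$ by Theorem \ref{th:zero}. Divide by $n$, let $n\to\infty$, and then let $\delta\to0$.
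\end{proof}

With Remark \ref{rem:source}, this proves Theorems 4.1--4.3 of \cite{BDFLSS} under their own hypotheses.

\section{Removing the distribution hypothesis}\label{sec:rank}

The relation $\{A_n\}_n\sim_\sigma F$ is listed among the hypotheses of \cite[Theorem 4.3]{BDFLSS}, although it follows from \cite{FAS}. Our proof used it only to obtain \eqref{eq:sv}. We now get \eqref{eq:sv} directly from the generating functions, so that no distribution theorem is needed even to check the hypotheses.

Under Assumption \ref{as2}, define
\[
J_i=\{j:c_j\ge c_i\},\qquad F_i=[f_{j,l}]_{j,l\in J_i},\qquad i=1,\dots,\nu .
\]
When $c_i=m_i/m$, the symbol $F$ in \cite{BDFLSS} has block rows and columns labelled by the pairs $(j,a)$ with $1\le a\le m_j$. Its entry in position $((j,a),(l,b))$ is $f_{j,l}$ if $a=b$, and zero otherwise. Grouping the labels by $a$ turns $F$ into a direct sum of copies of $F_1,\dots,F_\nu$, each of which occurs. So $F$ has full rank exactly when all the $F_i$ do.

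The next proof combines the standard duality argument for Wiener-type approximation with the standard product formula for Toeplitz matrices (see \cite{BS} for the latter).

\begin{lemma}\label{lem:inv}
Let $G$ be an integrable $u\times v$ function of full rank almost everywhere. For each $\eta>0$ there are $\delta>0$ and $C$ such that $N_<(T_k(G),\delta)\le\eta k+C$ for all $k$.
\end{lemma}

\begin{proof}
Since $T_k(G)^*=T_k(G^*)$, we may assume $u\ge v$. The products $pG$, with $p$ a $v\times u$ trigonometric polynomial, are dense in the space of integrable $v\times v$ functions. Indeed, let $H$ be a bounded $v\times v$ function with $\int\operatorname{tr}(pGH)=0$ for all $p$. Then every Fourier coefficient of $GH$ vanishes, so $GH=0$ and hence $H=0$ almost everywhere. Density follows from the Hahn--Banach theorem.

Choose $p$, of degree $d$ say, with $\|pG-I\|_{L^1}\le\eta/2$. For $d<a\le k-d$, block row $a$ of $T_k(p)T_k(G)$ contains the complete convolution sums and so equals block row $a$ of $T_k(pG)$. Thus
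\[
T_k(p)T_k(G)-I=R+T_k(pG-I),\qquad\rank R\le2dv .
\]
By \eqref{eq:split} and Lemma \ref{lem:norm}, this matrix has at most $2dv+\eta k$ singular values above $1/2$. On a subspace of at most that codimension,
\[
\tfrac12\|x\|\le\|T_k(p)T_k(G)x\|\le\|p\|_\infty\|T_k(G)x\| .
\]
By min-max we can take $C=2dv$ and $\delta=1/(2+2\|p\|_\infty)$.
\end{proof}

\begin{theorem}\label{th:rank}
Let Assumptions \ref{as1} and \ref{as2} hold, with the $c_i$ rational or not, and let $F_1,\dots,F_\nu$ have full rank almost everywhere. Then \eqref{eq:sv} holds. Consequently, the three conclusions of Theorem \ref{th:main} hold for every admissible $\{S_n\}_n$.
\end{theorem}

\begin{proof}
Split $\{1,\dots,\max_in_i\}$ into intervals whose right ends are the distinct values among $n_1,\dots,n_\nu$. Cut all the blocks of $A_n$ along these intervals, and call the result $A_n'$. By Theorem \ref{th:zero}, $\{A_n-A_n'\}_n$ is zero-distributed.

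Label the block rows and columns by the pairs $(j,a)$ with $1\le a\le n_j$. If $a$ lies in the interval $\Delta$ with right end $n_i$, the label $(j,a)$ exists exactly when $j$ belongs to $J(\Delta)=\{j:n_j\ge n_i\}$. Grouping the labels by $a$ therefore turns $A_n'$ into
\[
\bigoplus_\Delta T_{|\Delta|}\big([f_{j,l}]_{j,l\in J(\Delta)}\big).
\]
For large $n$, the inequality $c_j<c_l$ implies $n_j<n_l$. So $J(\Delta)=J_i$, unless some $j$ has $c_j=c_i$ and $n_j<n_i$. In that case $|\Delta|\le n_i-n_j=o(n)$. Each of the at most $\nu$ summands is thus either $T_{|\Delta|}(F_i)$ for some $i$, or of size $o(n)$.

The summands all have aspect ratio $s:t$, so their singular values together are those of $A_n'$. Given $\eta>0$, apply Lemma \ref{lem:inv} to each $F_i$ and take the smallest $\delta$. This gives $N_<(A_n',\delta)\le\eta n+o(n)$, and by \eqref{eq:w2},
\[
N_<(A_n,\delta/2)\le N_<(A_n',\delta)+N_>(A_n-A_n',\delta/2)\le\eta n+o(n).
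\]
As $\eta$ is arbitrary and $N_<$ is monotone in $\delta$, \eqref{eq:sv} follows. The rest of the proof of Theorem \ref{th:main} applies unchanged.
\end{proof}

\begin{example}
The first test problem in \cite{BDFLSS} has $\nu=2$, $s=t=1$, and
\[
f_{1,1}=2-2\cos\theta,\qquad f_{1,2}=f_{2,1}=1-2\cos\theta,\qquad f_{2,2}=2-2\cos\theta-6\cos2\theta .
\]
Each $F_i$ is $f_{1,1}$, $f_{2,2}$, or the whole $2\times2$ matrix, whose determinant equals $-1$ at $\theta=0$. A nonzero trigonometric polynomial has finitely many zeros in a period. Hence $\{S_n^\dagger A_n\}_n\sim_\sigma1$ for every $c_1\in(0,1)$ and every admissible $\{S_n\}_n$.
\end{example}

\section{Conclusions}\label{sec:end}

The clustering results of \cite{BDFLSS} follow from two facts. Boundedly many cuts change a Toeplitz block by a zero-distributed sequence. Moreover, the outliers of a preconditioned matrix are controlled by counting the small singular values of $S$ and the large ones of $A-S$. Neither fact depends on the size ratios, which matter only in deciding which submatrices $F_i$ must have full rank.

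Two situations tested numerically in \cite{BDFLSS} lie outside both its theorems and ours: multilevel blocks, and eigenvalue clustering for indefinite preconditioners. Lemma \ref{lem:pair} assumes no Toeplitz structure, so for the former it would be enough to establish the analogues of Theorem \ref{th:zero} and of \eqref{eq:sv}.

\begin{thebibliography}{99}

\bibitem{AFGS}
A. Adriani, I. Furci, C. Garoni, S. Serra-Capizzano. Spectral and singular value distribution of sequences of block matrices with rectangular Toeplitz blocks. Part I: Asymptotically rational block size ratios. {\em J. Numer. Math.}, DOI 10.1515/jnma-2025-0091.

\bibitem{ASS}
A. Adriani, A.J.A. Schiavoni-Piazza, S. Serra-Capizzano. Block structures, g.a.c.s. approximation, and distributions. {\em Bol. Soc. Mat. Mex.}, 2025.

\bibitem{BDFLSS}
N. Barakitis, M. Donatelli, S. Ferri, V. Loi, S. Serra-Capizzano, R.L. Sormani. Blocking structures, approximation, and preconditioning. arXiv:2501.14874, 2025.

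\bibitem{BGMS}
G. Barbarino, C. Garoni, M. Mazza, S. Serra-Capizzano. Rectangular GLT sequences. {\em Electron. Trans. Numer. Anal.} 55:585--617, 2022.

\bibitem{Bh}
R. Bhatia. {\em Matrix Analysis}. Springer, New York, 1997.

\bibitem{BS}
A. B\"ottcher, B. Silbermann. {\em Introduction to Large Truncated Toeplitz Matrices}. Springer, New York, 1999.

\bibitem{DS}
F. Di Benedetto, S. Serra-Capizzano. A unifying approach to abstract matrix algebra preconditioning. {\em Numer. Math.} 82:57--90, 1999.

\bibitem{FT}
D. Fasino, P. Tilli. Spectral clustering properties of block multilevel Hankel matrices. {\em Linear Algebra Appl.} 306:155--163, 2000.

\bibitem{FAS}
I. Furci, A. Adriani, S. Serra-Capizzano. Block structured matrix-sequences and their spectral and singular value canonical distributions: a general theory. arXiv:2409.06465, 2024.

\bibitem{GS17}
C. Garoni, S. Serra-Capizzano. {\em Generalized Locally Toeplitz Sequences: Theory and Applications. Vol. I}. Springer, Cham, 2017.

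\bibitem{GS26}
C. Garoni, S. Serra-Capizzano. Block Jacobi/Gauss-Seidel preconditioning for GLT sequences, and GLH sequences. arXiv:2606.01888, 2026.

\bibitem{ST}
S. Serra-Capizzano, P. Tilli. On unitarily invariant norms of matrix-valued linear positive operators. {\em J. Inequal. Appl.} 7(3):309--330, 2002.

\bibitem{Ty}
E. Tyrtyshnikov. Circulant preconditioners with unbounded inverses. {\em Linear Algebra Appl.} 216:1--23, 1995.

\bibitem{TZ}
E. Tyrtyshnikov, N. Zamarashkin. Spectra of multilevel Toeplitz matrices: advanced theory via simple matrix relationships. {\em Linear Algebra Appl.} 270:15--27, 1998.

\end{thebibliography}
\end{document}
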